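# The total variation error of denoising diffusion probabilistic models: leading term and lower bounds under general noise schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the final output of the discrete-time DDPM sampler, without early stopping. We prove that its law is the data distribution passed through an explicit linear filter that depends only on the noise schedule. The error in this description is controlled by the initialization error, the $L^2$ score error, and the Fisher information along the heat flow. The estimate has a universal constant and requires no assumption on the data, the schedule, or the estimated score. It sharpens Nakano's total variation bound and also yields lower bounds. For comparable steps of size $\beta$ and $0<\theta<1$, the discretization error is $O(\beta^\theta)$ if and only if the data density belongs to the Besov space $B^{2\theta}_{1,\infty}$. For general schedules, we determine the worst-case error over this class up to constants and a first-order term.

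**Key words:** Denoising diffusion probabilistic model, total variation distance, Fisher information, Besov spaces, inverse theorems.

**AMS MSC 2020:** 65C30, 60J60, 41A27

## 1 Introduction

A denoising diffusion probabilistic model (DDPM) [9, 22] corrupts a data distribution $\mu$ by $n$ Gaussian steps, whose sizes are set by a noise schedule $\{\alpha_i\}$. It generates a sample by running the steps backward with an estimated score function. A basic problem is to determine how far the law $\mu^*$ of this sample is from $\mu$.

Nakano [20] addressed this problem for the final output and for general schedules. For Lipschitz perturbations of a Gaussian law, estimated scores of linear growth, and small $\bar\alpha_n=\prod_i\alpha_i$, the main theorem of [20] states that
$$
D_{TV}(\mu,\mu^*)\le C\Big(d\sqrt{\bar\alpha_n}+\sqrt d\,nb\,\bar\alpha_n^{-2}\sqrt L+d^2e^{c/\bar\alpha_n}nb^2\Big)^{1/2}.\tag{1}
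$$
Here $b=-\log\min_i\alpha_i$, and $L$ is the mean squared score error. The discretization term in (1) is never better than $n^{-1/2}$, and the bound does not tell whether a given target or schedule actually produces such an error.

In this paper we replace the upper bound by an approximate formula for $\mu^*$ itself. We linearize the likelihood ratio between the forward chain and the sampler. This costs their relative entropy, whereas Pinsker's inequality costs its square root. Conditionally on the data point, the linear term is the error of a Riemann sum, and we show that its principal part is linear in $\mu$.

### Related work

Girsanov's theorem gives total variation bounds of order $n^{-1/2}$ [3, 7]. Conforti, Durmus and Gentiloni Silveri [8] removed early stopping under finite relative Fisher information, and Koike [14] obtained such bounds for a broad class of DDPM schedules.

Li and Yan [16] proved the rate $d/n$, up to logarithms, for general data. Jain and Zhang [11] proved an entropy version for a related sampler. Jiao, Zhou and Li [12] obtained the rate $\sqrt d\min\{\sqrt d,L_0\}\log^2n/n$, where $L_0$ is a relaxed Lipschitz constant, together with an entropy lower bound for Gaussian data. These first-order results concern a noised target and require steps that shrink geometrically near the data. This excludes constant schedules and the linear schedule of [9]. Higher accuracy is possible with other algorithms [6].

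For smooth coefficients, leading-order expansions of the Euler scheme go back to [2, 23]. Hurault, Moreau and Peyré [10] developed such expansions for diffusion models with smooth scores and smooth test functions. Our formula is non-asymptotic, holds in total variation, and allows rough data and learned scores.

We use several known ideas. The discrete variational bound is viewed as a Riemann sum in [13], and pointwise integral formulas for the log-density appear in [15, 17]. The path entropy is written as a quadrature error in [1, 21]. A one-sided comparison of densities underlies the first-order rate in [16]. Our inverse theorem follows the scheme of Berens and Lorentz [4].

### Contributions

- An approximate formula for the output law, valid without hypotheses (Theorem 1). In the setting of [20], it improves all three terms of (1) and removes the growth condition on the estimated score (Corollary 1).
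- Upper and lower bounds for each individual target, and a characterization of the targets for which each rate $\beta^\theta$, $0<\theta<1$, holds (Theorem 2 and Corollary 2).
- Worst-case upper and lower bounds over Besov classes for each schedule, which match up to constants and a first-order term (Theorem 3).

Our remainder is itself of first order in the step size, up to logarithms. For very smooth data we therefore obtain only upper bounds, and we do not recover the $\sqrt d$ dependence of [12].

### Organization of the paper

Section 2 states the results and derives them from eight lemmas. The lemmas are proved in Section 3.

## 2 Main results

### 2.1 Notation

For a signed measure $\nu$ on $\mathbb R^d$, let $\|\nu\|=\sup_{|f|\le1}|\int f\,d\nu|$, and put $D_{TV}(\mu,\nu)=\|\mu-\nu\|$. We identify a measure with its density when it has one. For a matrix, $|\cdot|$ is the Frobenius norm.

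Let $\phi_t$ be the density of $N(0,tI_d)$, and let $P_t$ be convolution with $\phi_t$. Since a $\chi^2_d$ variable has variance $2d$,
$$
\|\Delta P_t\nu\|\le\sqrt{2d}\,\|\nu\|/t.\tag{2}
$$
The constant $C$ may change between lines. It is universal unless a dependence is stated.

### 2.2 Results

Let $\mu$ be a probability measure on $\mathbb R^d$ and let $\alpha_1,\dots,\alpha_n\in(0,1)$. Put
$$
\bar\alpha_i=\prod_{k\le i}\alpha_k,\qquad\beta_i=1-\alpha_i,\qquad\beta=\max_i\beta_i .
$$
For independent $\mathbf x_0\sim\mu$ and $Z\sim N(0,I_d)$, let $\mathbf p_i$ be the density of $\mathbf x_i=\sqrt{\bar\alpha_i}\,\mathbf x_0+\sqrt{1-\bar\alpha_i}\,Z$. Given Borel functions $\mathbf s_i:\mathbb R^d\to\mathbb R^d$, the sampler is that of [12, 16, 20]:
$$
\mathbf x^*_{i-1}=\frac{\mathbf x_i^*+\beta_i\mathbf s_i(\mathbf x^*_i)+\sqrt{\beta_i}\,\xi_i}{\sqrt{\alpha_i}},\qquad i=n,\dots,1,\tag{3}
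$$
where $\mathbf x_n^*,\xi_1,\dots,\xi_n$ are independent standard Gaussian vectors. Let $\mu^*$ be the law of $\mathbf x_0^*$. The initialization error and the score error are
$$
\delta=\|\mathbf p_n-\phi_1\|,\qquad\mathcal E=\Big(\sum_{i=1}^n\beta_i\,\mathbb E|\mathbf s_i(\mathbf x_i)-\nabla\log\mathbf p_i(\mathbf x_i)|^2\Big)^{1/2}.
$$
If $\bar\alpha_n\le1/2$, conditioning on $\mathbf x_0$ and applying Pinsker's inequality gives
$$
\delta\le\mathbb E\min\{2,\sqrt{\bar\alpha_n}|\mathbf x_0|\}+\sqrt d\,\bar\alpha_n .
$$

We encode the schedule by
$$
t_0=0,\qquad t_i=\bar\alpha_i^{-1}-1,\qquad h_i=t_i-t_{i-1}=\beta_i(1+t_i),\qquad T=t_n .
$$
Put $\rho(t)=t-t_{i-1}$ on $(t_{i-1},t_i]$, and $\rho(t)=0$ for $t>T$. Define the linear operator
$$
\mathcal K=P_{2T}-\sum_{i=1}^nh_i\Delta P_{2t_i}.
$$
Its Fourier multiplier at frequency $\xi$ is $m(|\xi|^2)$, where
$$
m(\lambda)=e^{-T\lambda}+\sum_{i=1}^nh_i\lambda e^{-t_i\lambda}=1-\int_0^T\rho(t)\lambda^2e^{-t\lambda}\,dt.\tag{4}
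$$
Finally, with $p_t=P_t\mu$, put
$$
I(t)=\int|\nabla\log p_t|^2p_t,\qquad J(t)=\int|\nabla^2\log p_t|^2p_t,\qquad\Lambda(t)=\min\Big\{d,\int_0^tI(s)\,ds\Big\}.
$$
Both $\Lambda$ and $J=-I'$ are determined by the Fisher information $I$.

**Theorem 1.** *For every $\mu$, every schedule, and all estimated scores,*
$$
\|\mu^*-\mathcal K\mu\|\le\delta+C(\mathcal E+R),\qquad R:=\int_0^T\rho(t)\Big(\frac{\Lambda(t)}{t^2}+J(t)\Big)dt\in[0,\infty].\tag{5}
$$
*In particular, $D_{TV}(\mu,\mu^*)$ differs from $\|\mu-\mathcal K\mu\|$ by at most $\delta+C(\mathcal E+R)$. If $\mu$ has a density, then*
$$
\|\mu-\mathcal K\mu\|\le\int_0^T\rho(t)\|\Delta^2p_{2t}\|\,dt.\tag{6}
$$

For $\theta\in(0,1]$, set
$$
S_\theta=\int_0^1\rho(t)\,t^{\theta-2}\,dt .
$$
The condition on the data in [20] is the following.

**(H1)** $\mu$ has a density $p$ whose distributional gradient is a function satisfying $|\nabla p(x)+p(x)Qx|\le c_0p(x)$ a.e., for some $c_0>0$ and some symmetric positive definite matrix $Q$.

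**Corollary 1.** *Assume (H1) and $\beta\le1/2$. Put $F=c_0^2+\operatorname{tr}Q$ and*
$$
r=\mathcal E+F\beta\log(1/\beta)+d\beta\log(e/\bar\alpha_n).
$$
*Then $\|\mu^*-\mathcal K\mu\|\le\delta+Cr$. Moreover,*
$$
D_{TV}(\mu,\mu^*)\le\delta+C\big(c_0S_{1/2}+r\big),\qquad S_{1/2}\le8\sqrt\beta .
$$

*Remark.* We have $\mathcal E^2\le n\beta L$. Compared with (1), the power $\bar\alpha_n^{1/4}$ becomes $\bar\alpha_n^{1/2}$ and $L^{1/4}$ becomes $L^{1/2}$. The negative powers of $\bar\alpha_n$ and the exponential factor disappear. The only term of order $\sqrt\beta$ has a dimension-free coefficient.

That term cannot be removed. Let $k=t_1^{-1/2}\ge c_0$ and $a=c_0/(2k)$, and take $p\propto\phi_1(x)(1+a\cos kx_1)$. Then (H1) holds with $Q=I_d$, and $\int p\cos kx_1\,dx\ge a/3$. By (4), $1-m(k^2)\ge1-2/e$. Hence
$$
D_{TV}(\mu,\mu^*)\ge c_0\sqrt{\beta_1}/23-\delta-Cr .
$$

We next treat arbitrary data. We measure its regularity by
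$$
\omega(t)=\sup_{0<s\le t}\|\mu-P_s\mu\|,\qquad\omega_\theta(s)=s^\theta\sup_{t\ge s}t^{-\theta}\omega(t).
$$
For $0<\theta<1$, it is classical that $\omega(t)=O(t^\theta)$ if and only if $\mu$ has a density $p\in B^{2\theta}_{1,\infty}$, that is, $\|p(\cdot+z)-2p+p(\cdot-z)\|=O(|z|^{2\theta})$ [5]. The proofs use only $\omega$. Consider the following condition, with $\kappa\in(0,1]$.

**(S)** $\beta\le1/2$ and $\beta_1\ge\kappa\beta$.

It covers constant schedules, the schedules in [20, Corollary 1] for large $n$, and the linear schedule of [9].

**Theorem 2.** *Assume (S). Let $\mu$ be arbitrary, let $0<\theta<1$, and put*
$$
B=\delta+\mathcal E+d^{3/2}\Big(\omega_\theta(\beta)+\sum_i\beta_i^2\Big).
$$
*There is $C=C(\theta,\kappa)$ such that, for every $\eta>0$,*
$$
\tfrac12\,\omega(\eta\beta)-C\sqrt d\,\eta B\ \le\ D_{TV}(\mu,\mu^*)\ \le\ CB.\tag{7}
$$

**Corollary 2.** *Fix $\mu$ and $0<\theta<1$. Consider a sequence of samplers satisfying (S) with a fixed $\kappa$. Denote their largest steps by $\beta^{(n)}$, their errors $D_{TV}(\mu,\mu^*)$ by $D_n$, and their values of $\delta+\mathcal E+\sum_i\beta_i^2$ by $r_n$. Assume $r_n\to0$.*

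*(i) $D_n\to0$ if and only if $\mu$ has a density.*

*(ii) Suppose $r_n=O((\beta^{(n)})^\theta)$ and $\beta^{(n)}/\beta^{(n+1)}$ is bounded. Then $D_n=O((\beta^{(n)})^\theta)$ if and only if $\omega(t)=O(t^\theta)$.*

*(iii) Suppose $r_n=O(\omega(\beta^{(n)}))$ and, for some $A$, $\omega(\lambda t)\le A\lambda^\theta\omega(t)$ for all $\lambda\ge1$ and $t>0$. Then $D_n\asymp\omega(\beta^{(n)})$.*

*Remark.* Truncate a density satisfying (H1) to a bounded Lipschitz domain. Such targets are discussed in [20], but they do not satisfy (H1), because their distributional gradient has a boundary part. For these targets $\omega(t)\asymp\min\{1,\sqrt t\}$: the density has bounded variation, and for small $t$ the operator $P_t$ moves mass of order $\sqrt t$ out of the domain. With $\beta_i=2\log n/n$ and $\mathcal E=O(\sqrt\beta)$, the error is therefore of exact order $\sqrt{\log n/n}$.

Our last result does not need (S).

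**Theorem 3.** *Let $0<\theta<1$ and $\beta\le1/2$.*

*(i) If $\omega(t)\le Mt^\theta$ for all $t>0$, then, with $C=C(\theta)$,*
$$
D_{TV}(\mu,\mu^*)\le\delta+C\mathcal E+Cd^{3/2}\Big(MS_\theta+\sum_i\beta_i^2\Big).
$$

*(ii) There are $M,c,C>0$, depending only on $d$ and $\theta$, with the following property. For every such schedule there is a density $p$ with $\phi_1/2\le p\le3\phi_1/2$ and $\omega(t)\le Mt^\theta$ for which, whatever the estimated scores,*
$$
D_{TV}(\mu,\mu^*)\ge cS_\theta-\delta-C\Big(\mathcal E+\sum_i\beta_i^2\Big).
$$

*Remark.* If $t_i=(i/N)^a$ for $i\le N$, with $a\ge1$, then $S_\theta\asymp N^{-a\theta}\sum_{i\le N}i^{a\theta-2}$. This is of order $N^{-a\theta}$ if $a\theta<1$, of order $N^{-1}\log N$ if $a\theta=1$, and of order $N^{-1}$ if $a\theta>1$.

### 2.3 Proof sketch

We state the lemmas and deduce the results from them in full. Put $y_i=\mathbf x_i^*/\sqrt{\bar\alpha_i}$ and $\hat u_i(y)=\sqrt{\bar\alpha_i}\,\mathbf s_i(\sqrt{\bar\alpha_i}y)$. Then $y_0=\mathbf x_0^*$, and (3) becomes
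$$
y_{i-1}=y_i+h_i\hat u_i(y_i)+\sqrt{h_i}\,\xi_i.\tag{8}
$$
Let $X_t=\mathbf x_0+W_t$, where $W$ is an independent Brownian motion. Define
$$
u_t=\nabla\log p_t,\qquad H_t=\nabla^2\log p_t,\qquad q_t=\frac{\Delta p_t}{p_t},\qquad G_t=q_t-\frac12|u_t|^2,\qquad g_t=P_tG_t .
$$
Inside an expectation, a function indexed by $t$ is evaluated at $X_t$, and we often omit the index. By scaling,
$$
\delta=\|\operatorname{law}(y_n)-p_T\|,\qquad\mathcal E^2=\sum_ih_i\,\mathbb E|\hat u_i(X_{t_i})-u_{t_i}(X_{t_i})|^2 .
$$
With these formulas as definitions, we prove (5) for the recursion (8) with any grid and any initial law. We call $\mu$ *smooth* if $\mu=P_\varepsilon\nu$ for some probability measure $\nu$ and some $\varepsilon>0$.

If $\beta\le1/2$, then $1+t_i\le4\max\{1,t\}$ for $t\in(t_{i-1},t_i]$. In that case
$$
\rho(t)\le\min\big\{t,\,4\beta\max\{1,t\}\big\},\qquad\int_0^\infty\frac{\rho(t)}{\max\{1,t\}^2}\,dt\le8\sum_i\beta_i^2.\tag{9}
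$$

The first lemma collects facts about the heat flow. The formula $I'=-J$ (see [19]) and de Bruijn's identity (11) are classical.

**Lemma 1.** *For $t>0$ we have $I'=-J$, $tI(t)\le\Lambda(t)$, and*
$$
\mathbb E[u\cdot Hu]=J-\mathbb Eq^2=-\tfrac12\mathbb E[q|u|^2],\qquad\mathbb Eq_t^2\le\frac{2I(t/2)}t,\qquad J(t)\le\frac{6d\Lambda(t)}{t^2}.\tag{10}
$$
*Let $0\le a<b$, with $a>0$ unless $\mu$ is smooth. Let $k_{a,b}(y)$ be the relative entropy of $\operatorname{law}(X_a\mid X_b=y)$ with respect to $N(y,(b-a)I_d)$. Then*
$$
\mathbb Ek_{a,b}(X_b)=\mathbb E\log\frac{p_a(X_a)}{p_b(X_b)}=\frac12\int_a^bI(t)\,dt.\tag{11}
$$

The next lemma linearizes the likelihood ratio.

**Lemma 2.** *If $\mu$ is smooth with density $p$, then*
$$
\Big\|\operatorname{law}(y_0)-p+\int_0^T\rho(t)\,p\,\partial_tg_t\,dt\Big\|\le\delta+C\mathcal E+C\int_0^T\rho J\,dt .
$$

To identify the integrand we need a dimension-free estimate of a fourth derivative. Let $\Psi(a)=a^2/2$ for $|a|\le1$, and $\Psi(a)=|a|-1/2$ otherwise.

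**Lemma 3.** *For $t>0$,*
$$
\mathbb E\,\Psi\Big(\frac{t^2\Delta^2p_t}{p_t}\Big)\le C\Lambda(t),\qquad t\|\Delta^2p_t\|\le C\big((1+\Lambda(t))\,\mathbb Eq_{t/2}^2\big)^{1/2}.
$$

**Lemma 4.** *If $\mu$ is smooth with density $p$, then for $t>0$,*
$$
\|p\,\partial_tg_t-\Delta^2p_{2t}\|\le C\big(\Lambda(t)/t^2+J(t)\big).
$$

*Proof of Theorem 1.* Step (i). For a $C^1$ function $f$,
$$
\sum_ih_if(t_i)-\int_0^Tf\,dt=\int_0^T\rho f'\,dt.\tag{12}
$$
Let $\mu$ be smooth and take $f(t)=\Delta p_{2t}=\frac{d}{dt}p_{2t}$. We get $\mu-\mathcal K\mu=\int_0^T\rho\,\Delta^2p_{2t}\,dt$. Lemmas 2 and 4 now give (5).

Step (ii). Let $\mu$ be arbitrary and $0<a\le t_1$. Apply Step (i) to the smooth law $p_a$ and the grid $0,t_1-a,\dots,t_n-a$, keeping the functions $\hat u_i$ and the law of $y_n$. If $a=t_1$, the step of length zero is omitted. The value of $\delta$ is unchanged and $\mathcal E$ does not increase. The remainder becomes
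$$
R_a=\int_a^T\rho_a(t)\Big(\frac{\Lambda_a(t)}{(t-a)^2}+J(t)\Big)dt,\qquad\rho_a(t)=\min\{\rho(t),t-a\},\quad\Lambda_a(t)=\min\Big\{d,\int_a^tI\Big\}.
$$
We claim that
$$
\Lambda_a(t)/(t-a)\le2\Lambda(t)/t.\tag{13}
$$
The left side is at most $t^{-1}\int_0^tI$, because $I$ is nonincreasing. It is also at most $2d/t$: use $\Lambda_a\le d$ if $t\ge2a$, and $I(a)\le d/a$ otherwise. This proves (13).

If $a\le t_1/2$, then $\rho_a(t)/(t-a)\le2\rho(t)/t$, so $R_a\le4R$. Now let $a\to0$. Only the last Gaussian step of the sampler depends on $a$, so the output law converges to $\mu^*$ in total variation. The filtered data
$$
p_{2T-a}-\sum_ih_i\Delta p_{2t_i-a}+a\Delta p_{2t_1-a}
$$
converge to $\mathcal K\mu$ in $L^1$. This proves (5).

Step (iii). For $0<a<t_1$, the identity (12) on $[a,T]$ gives
$$
p_{2a}-\mathcal K\mu-a\Delta p_{2t_1}=\int_a^T\rho_a\,\Delta^2p_{2t}\,dt .
$$
If $\mu$ has a density, then $p_{2a}\to\mu$ in $L^1$, and (6) follows. ∎

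The norm $\|\Delta^2p_t\|$ is nonincreasing in $t$. So the choice $a=t_1$ in Step (ii), combined with (6), gives for every $\mu$
$$
\|\operatorname{law}(y_1)-p_{t_1}\|\le\delta+C\mathcal E+C\int_{t_1}^T\rho(t)\Big(\frac{\Lambda_{t_1}(t)}{(t-t_1)^2}+J(t)+\|\Delta^2p_t\|\Big)dt.\tag{14}
$$

*Remark.* Suppose $h_i\le\eta t_{i-1}$ for $i\ge2$, with $\eta\le1$. By (2), (13) and $J=-I'$, the integral in (14) is at most $Cd\eta\log(eT/(\eta t_1))$. Thus Theorem 1 also contains the early-stopped rate $d\log^2n/n$ of [12] for general data.

**Lemma 5.** *Under (H1), $I(t)\le CF$ and $\|\Delta^2p_t\|\le C(c_0t^{-3/2}+F/t)$ for all $t>0$.*

*Proof of Corollary 1.* Lemma 5 gives $\Lambda(t)\le CFt$ and $\int_0^1J\le CF$. By (9), the interval $(0,1]$ contributes at most $CF\beta\log(1/\beta)$ to $R$. If $T>1$, then on $[1,T]$ we use $\rho\le4\beta t$, $\Lambda\le d$, and
$$
\int_1^TtJ\,dt\le I(1)+\int_1^TI\,dt\le d(1+\log T).
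$$
Thus $\mathcal E+R\le Cr$.

In (6), use Lemma 5 for $t\le1$, and $\|\Delta^2p_{2t}\|\le2d/t^2$ for $t>1$. This gives $\|\mu-\mathcal K\mu\|\le C(c_0S_{1/2}+r)$. Finally, $S_{1/2}\le\int_0^\infty\min\{t,4\beta\}t^{-3/2}dt=8\sqrt\beta$. ∎

For rough data, the nonlinear quantities $I$ and $J$ are controlled by $\omega$ with no logarithmic loss.

**Lemma 6.** *Let $0\le\theta<1$ and $\tau\ge0$. Suppose $\omega(t)\le Mt^\theta$ for all positive $t\ge\tau$. Then, for all positive $t\ge2\tau$,*
$$
t\|\Delta p_t\|+t^2\|\Delta^2p_t\|+tI(t)+t^2J(t)\le C(\theta)\,d^{3/2}Mt^\theta .
$$

The hypothesis always holds with $\theta=\tau=0$ and $M=2$.

For the lower bound in Theorem 2 we also need the sampler with half of its final noise variance. Write $h=t_1$, and let $\mu^*_\lambda$ be the law of $y_1+h\hat u_1(y_1)+\sqrt{\lambda h}\,\xi_1$.

**Lemma 7.** *In the setting of Theorem 2, for $\lambda\in\{1/2,1\}$,*
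$$
\|\mu^*_\lambda-p_h\|+h\|\Delta p_h\|+\omega(h)\le C(\theta,\kappa)B .
$$

*Proof of Theorem 2.* The upper bound follows from Lemma 7 and $\|\mu-\mu^*\|\le\omega(h)+\|\mu_1^*-p_h\|$.

Since $\mu^*=P_{h/2}\mu^*_{1/2}$ and $h\ge\kappa\beta$, (2) and Lemma 7 give
$$
\|\Delta\mu^*\|\le\|\Delta P_{h/2}(\mu^*_{1/2}-p_h)\|+\|\Delta p_h\|\le C\sqrt d\,B/\beta .
$$
For $s\le\eta\beta$ it follows that
$$
\|\mu-P_s\mu\|\le2\|\mu-\mu^*\|+\frac s2\|\Delta\mu^*\|\le2\|\mu-\mu^*\|+C\sqrt d\,\eta B .
$$
This is the lower bound. ∎

*Proof of Corollary 2.* (i) Note that $r_n\to0$ implies $\beta^{(n)}\to0$. If $\mu$ has a density, then $\omega_\theta(s)\le\omega(\sqrt s)+2s^{\theta/2}\to0$ as $s\to0$, and (7) applies. Conversely, every $\mu^*$ has a density, and this property passes to total variation limits.

(ii) Sufficiency follows from (7). For necessity, suppose $\beta^{(n)}\le A\beta^{(n+1)}$. Put $\Phi(s)=\sup_{t\ge s}t^{-\theta}\omega(t)$, which is finite and nonincreasing. By (7), there are $C_1,C_2$ such that
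$$
\omega(\eta\beta^{(n)})\le\big(C_1+C_2\eta\,\Phi(\beta^{(n)})\big)(\beta^{(n)})^\theta\qquad\text{for all }n\text{ and }\eta\le1 .
$$
Fix $\eta\le1$ with $C_2A^\theta\eta^{1-\theta}\le1/2$. For $t\le t_*:=\eta\beta^{(1)}$, take the largest $n$ with $\eta\beta^{(n)}\ge t$. Then $t\le\beta^{(n)}\le At/\eta$, so
$$
t^{-\theta}\omega(t)\le C_3+\Phi(t)/2,\qquad C_3=C_1(A/\eta)^\theta .
$$
Therefore $\Phi(s)\le\max\{\Phi(t_*),C_3+\Phi(s)/2\}$ for all $s>0$, and $\Phi$ is bounded.

(iii) Write $\beta=\beta^{(n)}$. We have $\omega_\theta(\beta)\le A\omega(\beta)$, so $B=O(\omega(\beta))$. Also $\omega(\eta\beta)\ge\eta^\theta\omega(\beta)/A$ for $\eta\le1$. Since $\theta<1$, a small fixed $\eta$ in (7) proves the claim. ∎

**Lemma 8.** *Let $0<\theta<1$. There are $\varepsilon_0,M,c,C>0$, depending only on $d$ and $\theta$, such that for every $\varepsilon\in(0,\varepsilon_0]$ and every schedule, some density $p$ satisfies*
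$$
\tfrac12\phi_1\le p\le\tfrac32\phi_1,\qquad\omega(t)\le Mt^\theta,\qquad I(t)\le C(1+\varepsilon^2t^{\theta-1}),\qquad\|p-\mathcal Kp\|\ge c\varepsilon S_\theta .
$$

*Proof of Theorem 3.* (i) Since $\omega(t)\to0$, the measure $\mu$ has a density. Lemma 6 gives
$$
\|\Delta^2p_{2t}\|+\Lambda(t)/t^2+J(t)\le Cd^{3/2}t^{-2}\min\{Mt^\theta,1\}.
$$
Now apply (5), (6) and (9).

(ii) Take $p$ from Lemma 8. Then $\Lambda(t)\le C\min\{1,t+\varepsilon^2t^\theta\}$. By (9) and the last inequality in (10),
$$
R\le C\Big(\varepsilon^2S_\theta+S_1+\sum_i\beta_i^2\Big).
$$
On $(0,1]$ we have $t^{-1}\le\varepsilon^2t^{\theta-2}+C_\varepsilon$, so $S_1\le\varepsilon^2S_\theta+8C_\varepsilon\sum_i\beta_i^2$. Theorem 1 now yields
$$
D_{TV}(\mu,\mu^*)\ge(c\varepsilon-C\varepsilon^2)S_\theta-\delta-C\mathcal E-C'_\varepsilon\sum_i\beta_i^2 .
$$
Choose $\varepsilon$ small, depending only on $d$ and $\theta$. ∎

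## 3 Proofs of the lemmas

We begin with three tools. First, differentiating the Gaussian kernel gives, for $0\le a<b$ and $p_0=\mu$,
$$
\frac{\nabla P_{b-a}(fp_a)}{p_b}(X_b)=-\frac{\mathbb E[f(X_a)(X_b-X_a)\mid X_b]}{b-a},\qquad\operatorname{Cov}(X_0\mid X_t)=tI_d+t^2H_t(X_t).\tag{15}
$$
Similarly, for bounded $\psi$, each quotient $\partial^kP_t(\psi\mu)/p_t$ is the conditional expectation of $\psi(X_0)$ times a polynomial in $W_t$. It therefore has all moments under $p_t$. It also has polynomial growth in space. This follows from Jensen's inequality, because
$$
\mathbb E[e^{|W_t|^2/(2t)}\mid X_t=y]=(2\pi t)^{-d/2}/p_t(y)
$$
and $|\log p_t|$ grows at most quadratically. These bounds are locally uniform in $t>0$. For smooth $\mu$ and $\psi=1$ they hold down to $t=0$. They justify the differentiations and integrations by parts below, with no moment assumption on $\mu$.

Second, let $\mathcal D=\partial_t-\frac12\Delta-u\cdot\nabla$. If $v$ solves the heat equation, then $\mathcal D(v/p_t)=0$. In particular, $\mathcal Du=0$ and $\mathcal Dq=0$. Moreover,
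$$
\frac d{dt}\mathbb Ef_t=\mathbb E\mathcal Df_t,\qquad\mathcal D(f\tilde f)=f\mathcal D\tilde f+\tilde f\mathcal Df-\nabla f\cdot\nabla\tilde f.\tag{16}
$$

Third, apply the entropy inequality $\int f\,d\nu\le D_{KL}(\nu\|\phi_1)+\log\int e^f\phi_1$ to $f(z)=(v\cdot z)^2/4$. For every probability measure $\nu$ and unit vector $v$, it gives
$$
\int(v\cdot z)^2\,\nu(dz)\le2+4D_{KL}(\nu\|\phi_1).\tag{17}
$$

*Proof of Lemma 1.* By (16), $\mathcal D|u|^2=-|H|^2$, so $I'=-J$. By (15), $I(t)\le d/t$. Since $I$ is nonincreasing, $tI(t)\le\Lambda(t)$.

We have $q=\operatorname{div}u+|u|^2$, $\operatorname{div}(p_tu)=p_tq$, and $\operatorname{div}(p_tH)=p_t(\nabla q-Hu)$. Integration by parts gives
$$
J=-\mathbb E[u\cdot(\nabla q-Hu)]=\mathbb Eq^2+\mathbb E[u\cdot Hu],\qquad\mathbb E[u\cdot Hu]=\tfrac12\mathbb E[u\cdot\nabla|u|^2]=-\tfrac12\mathbb E[q|u|^2].
$$
By (15),
$$
q_t(X_t)=-\frac2t\,\mathbb E\big[u_{t/2}(X_{t/2})\cdot(X_t-X_{t/2})\mid X_t\big].
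$$
Jensen's inequality and independence of increments give $\mathbb Eq_t^2\le2I(t/2)/t$. The covariance formula in (15) gives the Li–Yau inequality [18]
$$
q-|u|^2=\operatorname{tr}H\ge-d/t.\tag{18}
$$
Hence $J(t)\le2I(t/2)/t+dI(t)/(2t)\le6d\Lambda(t)/t^2$.

Finally, $(\partial_t+\frac12\Delta)\log p_t=G_t$, so
$$
P_{b-a}\log p_b-\log p_a=\int_a^bP_{t-a}G_t\,dt.\tag{19}
$$
The variable $\log(p_a(X_a)/p_b(X_b))$ has an integrable negative part, since $\mathbb E[p_b(X_b)/p_a(X_a)]=1$. Its conditional expectation given $X_b$ is $k_{a,b}(X_b)$. Conditioning on $X_a$ instead, and using (19) and $\mathbb EG_t=-I(t)/2$, gives (11). ∎

*Proof of Lemma 2.* Step (i). Replacing the law of $y_n$ by $p_T$ changes the output law by at most $\delta$. So assume $y_n\sim p_T$. Assume also, for now, that $\mathcal E\le1$. Write
$$
U_i=u_{t_i}(X_{t_i}),\qquad e_i=\hat u_i(X_{t_i})-U_i,\qquad\zeta_i=X_{t_{i-1}}-X_{t_i}-h_iU_i .
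$$
The vectors $(X_{t_i})_{i=0}^n$ and $(y_i)_{i=0}^n$ have positive densities. Let $\ell$ be the logarithm of the ratio of the first density to the second, evaluated along $X$. Expanding the Gaussian kernels gives
$$
\ell=\ell_0-N+\frac12\sum_ih_i|e_i|^2,\qquad N=\sum_ie_i\cdot\zeta_i,
$$
where
$$
\ell_0=\log\frac{p(X_0)}{p_T(X_T)}+\sum_i\Big(U_i\cdot(X_{t_i}-X_{t_{i-1}})+\frac{h_i}2|U_i|^2\Big).
$$
Condition on $X_0=x$. By Gaussian integration by parts, the $i$th summand has mean $h_iP_{t_i}(\operatorname{div}u_{t_i}+\frac12|u_{t_i}|^2)(x)=h_ig_{t_i}(x)$. By (19) and (12),
$$
\Gamma(x):=\mathbb E[\ell_0\mid X_0=x]=\int_0^T\rho(t)\,\partial_tg_t(x)\,dt .
$$
Since $\int g_t\,d\mu=-I(t)/2$, we also have $R_0:=\mathbb E\ell_0=\frac12\int_0^T\rho J\,dt$.

Step (ii). By (15) and the Markov property, the terms $e_i\cdot\zeta_i$ are martingale differences as $i$ decreases. Let $k_i$ be the relative entropy of $\operatorname{law}(\zeta_i/\sqrt{h_i}\mid X_{t_i})$ with respect to $\phi_1$. Since $\ell_0$ is the log-likelihood ratio for exact scores, the chain rule gives $\sum_i\mathbb Ek_i=R_0$. By (17),
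$$
\mathbb E[(e_i\cdot\zeta_i)^2\mid X_{t_i}]\le h_i|e_i|^2(2+4k_i).
$$
By orthogonality, $\sum_i1_{\{k_i\le1\}}e_i\cdot\zeta_i$ has $L^2$ norm at most $\sqrt6\,\mathcal E$. The remaining terms have total $L^1$ norm at most $\sum_i\mathbb E[|e_i|\sqrt{6h_ik_i}]\le\mathcal E\sqrt{6R_0}$. Hence $\mathbb EN=0$ and $\mathbb E|N|\le\sqrt6\,\mathcal E(1+\sqrt{R_0})$.

Step (iii). The density of $y_0$ is $p(x)\,\mathbb E[e^{-\ell}\mid X_0=x]$. Since $e^{-\ell}-1+\ell\ge0$ and $\mathbb Ee^{-\ell}=1$,
$$
\mathbb E|e^{-\ell}-1+\ell|=\mathbb E\ell=R_0+\mathcal E^2/2 .
$$
Conditioning on $X_0$, we obtain
$$
\|\operatorname{law}(y_0)-p+p\Gamma\|\le R_0+\mathcal E^2+\mathbb E|N|\le C(\mathcal E+R_0).
$$
If $\mathcal E>1$, apply this bound to the sampler with exact scores. The two output laws differ by at most $2<2\mathcal E$. ∎

*Proof of Lemma 3.* Put $s=t/4$ and $Z_j=(X_{(j+1)s}-X_{js})/\sqrt s$. Define
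$$
A=s\,q_{2s}(X_{2s}),\qquad V=s^{3/2}\,\frac{\nabla\Delta p_{3s}}{p_{3s}}(X_{3s}),\qquad Y=t^2\,\frac{\Delta^2p_t}{p_t}(X_t).
$$
By (15),
$$
V=-\mathbb E[AZ_2\mid X_{3s}],\qquad Y=-16\,\mathbb E[V\cdot Z_3\mid X_t].
$$
Let $\bar A=\mathbb E[A^2\mid X_{3s}]$ and $k=k_{2s,3s}(X_{3s})$. Lemma 1 gives
$$
\mathbb E\bar A\le sI(s)\le\Lambda(t),\qquad\mathbb Ek\le sI(s)/2\le\Lambda(t)/2 .
$$
The Cauchy–Schwarz inequality in the direction of $V$, together with (17), gives $|V|^2\le\bar A(2+4k)$.

We have $\Psi(a)\le\min\{a^2/2,|a|\}$. Thus $\Psi(|V|)\le3\bar A$ on $\{k\le1\}$, and $\Psi(|V|)\le\sqrt{6\bar Ak}\le3\bar A+k/2$ on $\{k>1\}$. The function $\Psi$ is convex and satisfies $\Psi(\lambda a)\le(1+\lambda^2)\Psi(a)$. Since $Z_3$ is independent of $V$,
$$
\mathbb E\Psi(Y)\le\mathbb E\Psi(16V\cdot Z_3)\le257\,\mathbb E\Psi(|V|)\le C\Lambda(t).
$$
The second assertion follows from $t^2\|\Delta^2p_t\|=\mathbb E|Y|\le16\,\mathbb E|V|\le16(\mathbb EA^2)^{1/2}(2+4\mathbb Ek)^{1/2}$. ∎

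*Proof of Lemma 4.* Let $|\psi|\le1$ and $w_t=P_t(\psi p)/p_t$. Then $w_t(X_t)=\mathbb E[\psi(X_0)\mid X_t]$ and $\int\psi pg_t=\mathbb E[wG]$. We have $\mathcal Dw=0$, $\mathcal DG=|H|^2/2$, and
$$
p_t\nabla G=p_t(\nabla q-Hu)=\nabla\Delta p_t-\operatorname{div}(p_t\,u\otimes u).
$$
By (16) and integration by parts,
$$
\int\psi p\,\partial_tg_t=\int w\,\Delta^2p_t-\mathbb E[u\cdot(\nabla^2w)u]+\frac12\mathbb E[w|H|^2].\tag{20}
$$
The last term is at most $J/2$ in absolute value.

For the middle term, put $\tilde X=X_0-\mathbb E[X_0\mid X_t]$. Differentiating Bayes' formula twice gives
$$
\nabla^2w_t(X_t)=t^{-2}\,\mathbb E\big[(\psi(X_0)-w_t(X_t))\,\tilde X\otimes\tilde X\mid X_t\big].
$$
By (15), $|u\cdot(\nabla^2w)u|\le2(|u|^2/t+u\cdot Hu)$. By Lemma 1, the expectation of this bound is at most $2(\Lambda(t)/t^2+J(t))$.

For the first term, note that $\int P_t\psi\,\Delta^2p_t=\int\psi\,\Delta^2p_{2t}$. Put $v=(w_t-P_t\psi)/2$. Then $|v|\le1$, and Pinsker's inequality gives $v^2\le k_{0,t}/2$. By (11), $\mathbb Ev(X_t)^2\le\Lambda(t)$. We also have $|av|\le\Psi(a)+v^2/2$ whenever $|v|\le1$. Lemma 3 therefore yields
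$$
t^2\Big|\int(w_t-P_t\psi)\Delta^2p_t\Big|\le2\,\mathbb E\Psi\Big(\frac{t^2\Delta^2p_t}{p_t}\Big)+\mathbb Ev(X_t)^2\le C\Lambda(t).
$$
Insert the three estimates in (20) and take the supremum over $\psi$. ∎

*Proof of Lemma 5.* The function $f=p\,e^{x\cdot Qx/2}$ satisfies $|\nabla f|\le c_0f$. Hence $\log(f+\varepsilon)$ is $c_0$-Lipschitz for every $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $p=e^{-x\cdot Qx/2-U}$, where $U$ is $c_0$-Lipschitz. In particular, $p$ has all moments and $u_0=-Qx-\nabla U$.

Let $a=(\mathbb E|QX_0|^4)^{1/4}$. Integration by parts gives
$$
\mathbb E\big[|QX_0|^2\,QX_0\cdot u_0(X_0)\big]\ge-3\operatorname{tr}Q\;\mathbb E|QX_0|^2 .
$$
Thus $a^4\le c_0a^3+3a^2\operatorname{tr}Q$, so $a^2\le6F$. Consequently $\mathbb E|u_0|^4\le CF^2$. Since $u_t(X_t)=\mathbb E[u_0(X_0)\mid X_t]$, we get $I(t)\le CF$.

In the sense of distributions,
$$
\Delta p=-\operatorname{div}(p\nabla U)-p\,(\operatorname{tr}Q+u_0\cdot Qx).
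$$
By (15), $(\mathbb Eq_t^2)^{1/2}\le c_0t^{-1/2}+CF$. If $Ft\le1$, insert this bound in Lemma 3, together with $\Lambda(t)\le CFt$. If $Ft>1$, use instead the bound $\mathbb Eq_{t/2}^2\le CF/t$ from (10). In both cases $t\|\Delta^2p_t\|\le C(c_0t^{-1/2}+F)$. ∎

*Proof of Lemma 6.* Here $C$ depends on $\theta$. Telescoping gives $\Delta p_t=\sum_{j\ge0}\Delta P_{2^jt}(\mu-p_{2^jt})$. By (2),
$$
\|\Delta p_t\|\le C\sqrt d\,Mt^{\theta-1}\quad(t\ge\tau),\qquad\|\Delta^2p_t\|\le CdMt^{\theta-2}\quad(t\ge2\tau).
$$
Let $Y=|W_t|^2/t-d$. Differentiating the Gaussian kernel gives
$$
a:=tq_t(X_t)=\mathbb E[Y\mid X_t],\qquad b:=t^2\frac{\Delta^2p_t}{p_t}(X_t)=\mathbb E[Y^2-4Y-2d\mid X_t].
$$
By Jensen's inequality, $a^2\le b+4a+2d$. If $|a|\ge12\sqrt d$, this implies $a^2\le2|b|$. So in all cases $a^2\le2|b|+12\sqrt d\,|a|$.

By (18), $|u|^2\le d/t$ on $\{q<0\}$. Therefore (10) gives
$$
J=\mathbb Eq^2-\tfrac12\mathbb E[q|u|^2]\le2\|\Delta^2p_t\|+\frac{13d}{t}\|\Delta p_t\|\le Cd^{3/2}Mt^{\theta-2}.
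$$
The bound on $I(t)=\int_t^\infty J$ follows because $\theta<1$. ∎

*Proof of Lemma 7.* Here $C$ depends on $\theta$ and $\kappa$.

Step (i). We have $\kappa\beta\le h\le2\beta$. The hypothesis of Lemma 6 holds with $\tau=\kappa\beta/2$ and $M=(2/\kappa)\beta^{-\theta}\omega_\theta(\beta)$. Hence
$$
\omega(h)+h\|\Delta p_h\|+hI(h)\le CB.\tag{21}
$$
Put $M'=d^{3/2}M$ and consider the integrand in (14). On $[h,2h]$ we have $\rho(t)\le t-h$ and $\Lambda_h(t)\le(t-h)I(h)$, so the integrand is at most $CM'h^{\theta-1}$. For $t\ge2h$, Lemma 6 bounds it by $C\rho(t)t^{-2}\min\{M't^\theta,d^{3/2}\}$. By (9),
$$
\|\operatorname{law}(y_1)-p_h\|\le\delta+C\mathcal E+CM'\beta^\theta+Cd^{3/2}\sum_i\beta_i^2\le CB .
$$

Step (ii). In the definition of $\mu^*_\lambda$, replace the law of $y_1$ by $p_h$. This costs at most $CB$. Then replace $\hat u_1$ by $u_h$. This costs at most $\sqrt2\,\mathcal E$, since $\|\phi_s(\cdot-z)-\phi_s\|\le|z|/\sqrt s$.

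Taylor's formula gives $\|\phi_s(\cdot-z)-\phi_s+z\cdot\nabla\phi_s\|\le|z|^2/s$. Apply this with $s=\lambda h$ and $z=hu_h(y)$, and integrate against $p_h(y)\,dy$. The law obtained after the two replacements is then within $2hI(h)$ of
$$
p_{(1+\lambda)h}-h\Delta p_{(1+\lambda)h}.
$$
This function is within $2h\|\Delta p_h\|$ of $p_h$. The lemma now follows from (21). ∎

*Proof of Lemma 8.* Step (i). It suffices to treat $d=1$. In higher dimensions we multiply by a standard Gaussian density in the other coordinates. This adds at most $d$ to $I$ and at most $C\min\{1,t\}$ to $\omega(t)$, and $\mathcal K$ commutes with taking the first marginal.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi|\le1$. For each $j\ge0$, take $n_j=\lceil2^{j(1-\theta)}\rceil$ intervals $(a_{jk},a_{jk}+2^{-j})$. Since $n_j2^{-j}\le2\cdot2^{-j\theta}$, all these intervals can be placed disjointly in a bounded interval depending only on $\theta$. For signs $\sigma_{jk}$, define
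$$
\chi_{jk}(x)=\chi(2^j(x-a_{jk})),\qquad f_j=2^{-j\theta}\sum_k\sigma_{jk}\chi_{jk},\qquad p=\phi_1+\varepsilon\sum_jf_j .
$$
If $\varepsilon_0$ is small, then $p$ is a density between $\phi_1/2$ and $3\phi_1/2$.

Step (ii). We have $\|f_j\|\le2\cdot4^{-j\theta}$ and $\|f_j''\|\le C4^{j(1-\theta)}$. Therefore
$$
\omega(t)\le C\min\{1,t\}+C\sum_j4^{-j\theta}\min\{1,4^jt\}\le Mt^\theta .
$$
Jensen's inequality and (15), applied with data density $\phi_1$, give
$$
\int\frac{|(P_tf_j)'|^2}{P_t\phi_1}\le\min\Big\{\int\frac{|f_j'|^2}{\phi_1},\ \frac1t\int\frac{f_j^2}{\phi_1}\Big\}\le C4^{-j\theta}\min\{4^j,1/t\}.
$$
The square roots of these bounds sum to at most $Ct^{(\theta-1)/2}$. Since $p_t\ge P_t\phi_1/2$, Minkowski's inequality gives $I(t)\le C(1+\varepsilon^2t^{\theta-1})$. These estimates hold for every choice of signs.

Step (iii). Choose the signs independently and uniformly. Put $\psi=\sum_{j,k}\sigma_{jk}\chi_{jk}$, so that $|\psi|\le1$. The expansion of $\int\psi(p-\mathcal Kp)$ in the signs converges absolutely, because $\mathcal K$ is bounded on $L^1$. Averaging leaves only the diagonal terms:
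$$
\mathbb E_\sigma\|p-\mathcal Kp\|\ge\varepsilon\sum_{j,k}2^{-j\theta}\int\chi_{jk}(\chi_{jk}-\mathcal K\chi_{jk}).
$$
By (4), Plancherel's theorem and scaling,
$$
\int\chi_{jk}(\chi_{jk}-\mathcal K\chi_{jk})=\int_0^T\rho(t)\|P_t\chi_{jk}''\|_{L^2}^2\,dt\ge8^j\,\|P_1\chi''\|_{L^2}^2\int_0^{4^{-j}}\rho(t)\,dt .
$$
For $t\in(4^{-j-1},4^{-j}]$ we have $2^{-j\theta}n_j8^j\ge4^{j(2-\theta)}\ge t^{\theta-2}/16$. Summing over $j$ gives
$$
\mathbb E_\sigma\|p-\mathcal Kp\|\ge\frac{\varepsilon}{16}\,\|P_1\chi''\|_{L^2}^2\,S_\theta .
$$
Some choice of signs attains at least this average. ∎
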